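# Sharp Regret Bounds for Neural Contextual Bandits without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study neural contextual bandits in which the network only approximates the reward function. Ban, Yan, Banerjee and He bound the regret of their algorithm EE-Net by a multiple of $\sqrt{T\Psi}$, where $\Psi$ is the squared error of the best network near initialization, summed over all $T$ rounds and all $n$ arms. We give a polynomial-time algorithm with regret
$$(1+o(1))\sqrt{(1-1/n)\,T\Psi}+\widetilde O(\sqrt{\Gamma T})$$
for a network class of fixed depth and radius, where $\Gamma$ is the information gain. Our $\Psi$ excludes the reward noise and needs to count only the $\widetilde O(\Gamma)$ largest errors of each round. The algorithm knows neither $\Psi$ nor $\Gamma$. We prove that the leading constant is optimal for every $n$, and that the second term is optimal in $\Gamma$ and $T$ up to logarithms. Earlier efficient methods for general misspecified bandits can lose a factor $\sqrt{\min\{n,\Gamma\}}$ in the first term.

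## 1 Introduction

In a contextual bandit, a learner repeatedly sees $n$ context vectors, picks one, and observes only the reward of that choice. Neural bandit algorithms model the reward with a wide network. Most guarantees, including those for NeuralUCB (Zhou et al., 2020) and NeuralTS (Zhang et al., 2021), use a network that fits the mean rewards essentially exactly, and they pay for its norm.

Ban et al. (2026) proposed to measure instead how well a network of limited norm fits. Their main theorem states that EE-Net satisfies
$$R_T\le \sqrt T\cdot O\Big(\sqrt{\Psi^{\rm EE}}+\sqrt{\log(1/\delta)}\Big)+O(1), \tag{1.1}$$
where $\Psi^{\rm EE}$ is the least total squared error, on all $Tn$ rewards, of a network near initialization. Neither $n$ nor a dimension multiplies the error. However, under the scaling of that theorem every network in the class is almost zero, and (1.1) then holds for every policy (Proposition 5).

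For an expressive class, the natural tools are algorithms for misspecified bandits. The general efficient ones multiply the largest error of each round by $\sqrt n$ or by the square root of the dimension. This raises the question of whether the unamplified term $\sqrt{T\Psi}$ can be attained, with what constant, and at what statistical cost. We answer it as follows.

1. We introduce **Halve-and-Smooth**. Its estimation error splits into one part whose total squared size is essentially $\Psi$ and another that is small on every arm.
2. We prove a high-probability regret bound with leading term $(1+o(1))\sqrt{(1-1/n)T\Psi}$ and statistical term $\widetilde O(\sqrt{\Gamma T})$. Contexts may be arbitrary and may repeat, and no kernel eigenvalue condition is needed.
3. We prove lower bounds for both terms, for the same networks.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and Section 5 its guarantees. The proofs are in the appendices.

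## 2 Related Work

**Realizable bandits.** Layered elimination gives regret $\widetilde O(\sqrt{pT})$ with $p$-dimensional linear rewards (Auer, 2002; Chu et al., 2011). It has been extended to kernels (Valko et al., 2013) and networks (Kassraie and Krause, 2022). Deb et al. (2023) combine neural regression with inverse gap weighting. They state an $\widetilde O(\sqrt{nT})$ bound under a lower bound on the eigenvalues of the neural tangent kernel (NTK).

**Misspecified bandits.** A uniform error $\varepsilon$ can cost about $\varepsilon\sqrt p\,T$ (Du et al., 2020; Lattimore et al., 2020). The upper bounds closest to ours are those of Foster and Rakhlin (2020), Foster et al. (2020), Takemura et al. (2021), and Bogunovic and Krause (2021). Section 5 compares them with our theorem.

Three other kinds of guarantee are incomparable with ours.

- Maran and Szepesvári (2026) remove the polynomial amplification in non-contextual optimization, for kernels with additional spectral structure.
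- Exp4 (Auer et al., 2002) on a cover of the class avoids amplification, but takes exponential time and has statistical term $\widetilde O(\sqrt{npT})$.
- Corruption-robust methods (He et al., 2022) can do better when errors occur in very few rounds.

**Borrowed ideas.** We use the independent layers of Auer (2002), which Takemura et al. (2021) showed can adapt to unknown misspecification. Regression against an expected design matrix is standard in adversarial linear bandits (Dani et al., 2007). Including the current features in that matrix follows Vovk (2001) and Azoury and Warmuth (2001). We also use the be-the-leader inequality (Kalai and Vempala, 2005), the sparsemax map (Martins and Astudillo, 2016), Bernoulli rounding of rewards (Agrawal and Goyal, 2012), and tuning by a master bandit (as in Foster et al., 2020). To our knowledge, the overlapping halving design, its error decomposition and the sharp bound are new.

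## 3 Problem Definition

Let $T,n\ge2$. In round $t$ the learner sees $x_{t,1},\dots,x_{t,n}\in\mathbb R^d$, chooses $I_t\in[n]$, and observes $r_{t,I_t}$. Given the past and $I_t$, the reward $r_{t,i}$ has mean $h_{t,i}=h(x_{t,i})$, where $h$ is an arbitrary unknown function. With $h_t^*=\max_i h_{t,i}$, the regret is
$$R_T=\sum_{t=1}^T\big(h_t^*-h_{t,I_t}\big).$$

**Notation.** We write $\|v\|_V^2=v^\top Vv$ and $\kappa=1-1/n$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\widetilde O$ hides powers of $\log(nT/\delta)$.

## 4 Proposed Method: Halve-and-Smooth

Like the exploration network of EE-Net, our method takes network gradients as input. Its features are $\phi_{t,i}=\nabla_\theta f(x_{t,i};\theta_0)\in\mathbb R^p$, with $f$ and $\theta_0$ as in Section 5. Its parameters are a radius $R$, a regularizer $\lambda$, an accuracy $\alpha\in(0,1/2]$ and a confidence level.

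The method runs in epochs. An epoch with dimension guess $\bar\Gamma\ge1$ and confidence level $\delta$ uses
$$J=\lceil\log_2 n\rceil,\qquad \ell=\log(8nT^2/\delta),\qquad Q=\alpha^{-3}\ell^4\big(\bar\Gamma+\min\{n,\bar\Gamma\}\lambda R^2\big),$$
$$S=\max\big\{0,\lfloor\log_2(\alpha^2\sqrt{T/Q})\rfloor\big\},\qquad q_s=\alpha^22^{s-S}\quad(0\le s\le S).$$

**(1) Exploration by halving.** Each layer $s\in\{0,\dots,S\}$ keeps regressions $(V^{s,j},b^{s,j})$ for $0\le j\le J$. It splits its current set $A$ of active arms as follows. Put $U_J=A$. For $j=J,\dots,1$, let $U_{j-1}$ consist of the $\min\{|U_j|,2^{j-1}\}$ arms of $U_j$ with the largest $\|\phi_{t,i}\|_{(V^{s,j})^{-1}}$, breaking ties by index. Define
$$G_j=U_j\setminus U_{j-1}\ \ (j\ge1),\qquad G_0=U_0,\qquad G_{-1}=\emptyset,$$
$$\pi^{s,j}_{t,i}=\frac{q_s}{J+1}\,2^{-j}\big(\mathbf 1\{i\in G_j\}+\alpha\mathbf 1\{i\in G_{j-1}\}\big). \tag{4.1}$$
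Since $|U_j|\le2^j$, we have $\sum_{j,i}\pi^{s,j}_{t,i}\le q_s\le1$.

Regression $j$ predicts the arms of $G_j$. Its small weight on the more uncertain arms of $G_{j-1}$ controls its variance. The approximation error of each arm is counted at most $1+\alpha$ times in a layer.

**(2) Exploitation by smoothing.** Define a grid of temperatures, and a layer for each:
$$\mathcal M=\{\alpha2^{-S}(1+\alpha)^a:a=0,1,\dots\}\cap(0,4],\qquad s(\mu)=\max\{0,\lfloor\log_2(\alpha/\mu)\rfloor\}\le S.$$
Given active sets $A_t^s$ and estimates $\hat h_t^s$, temperature $\mu$ proposes
$$w_t^\mu=\arg\max_w\Big\{\langle w,\hat h_t^{s(\mu)}\rangle-\frac\mu2\|w\|_2^2\Big\}, \tag{4.2}$$
where $w$ ranges over probability vectors on $A_t^{s(\mu)}$.

> **Algorithm 1 (one epoch).** Set $V^{s,j}=\lambda I$ and $b^{s,j}=0$. Start Exp3.P (Auer et al., 2002) on $\mathcal M$ with horizon $T$ and confidence $\delta/4$. Whenever an arm is played, draw $y_t\sim\mathrm{Bernoulli}(r_{t,I_t})$.
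>
> In round $t$, set $A_t^0=[n]$. For $s=0,\dots,S$:
>
> 1. Split $A_t^s$ into $G_0,\dots,G_J$ and compute (4.1).
> 2. For every $j$, add $\sum_i\pi^{s,j}_{t,i}\phi_{t,i}\phi_{t,i}^\top$ to $V^{s,j}$.
> 3. For every $j$ and $i\in G_j$, set $\hat h^s_{t,i}=\phi_{t,i}^\top(V^{s,j})^{-1}b^{s,j}$.
> 4. Draw the pair $(j,i)$ with probability $\pi^{s,j}_{t,i}$, and nothing with the remaining probability. If a pair is drawn, play $i$, add $y_t\phi_{t,i}$ to $b^{s,j}$, and end the round.
> 5. Otherwise set $A_t^{s+1}=\{i\in A_t^s:\hat h^s_{t,i}\ge\max_{i'\in A_t^s}\hat h^s_{t,i'}-2^{-s}\}$.
>
> If no layer has played, get $\mu_t$ from Exp3.P, play $I_t\sim w_t^{\mu_t}$, and give $y_t$ to Exp3.P only.

**(3) Epochs.** Let $M_0=\lambda I$. Obtain $M_t$ from $M_{t-1}$ by adding $\phi_{t,i}\phi_{t,i}^\top$ for the first $i$ maximizing $\|\phi_{t,i}\|_{M_{t-1}^{-1}}$. Before playing round $t$, let $\bar\Gamma$ be the least power of two that is at least $\max\{1,3\log\det(M_t/\lambda)\}$. Start a fresh epoch in round 1 and whenever $\bar\Gamma$ changes. For overall confidence $\delta$, every epoch uses confidence $\delta/(2T)$.

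**Remark (Exploration direction).** The distribution $w_t^\mu$ is supported on the maximizers of $\hat h_t^{s(\mu)}-\mu w_t^\mu$. So each arm's score is lowered in proportion to its probability of being played. This resembles the downward exploration advocated by Ban et al. (2026).

**Remark (Complexity).** Time per round and memory are polynomial in $n$, $p$, $1/\alpha$ and $\log T$. Unlike EE-Net, the method stores $p\times p$ matrices and keeps its features fixed.

## 5 Regret Analysis

**Assumption 1.** The contexts are unit vectors fixed before initialization and play. All rewards lie in $[0,1]$.

We use the architecture of Ban et al. (2026), with depth $L\ge2$, width $m$ and ReLU activation $\sigma$:
$$f(x;\theta)=W_L\sigma(W_{L-1}\cdots\sigma(W_1x)).$$
At $\theta_0$ the entries are independent, with law $N(0,2/m)$ in hidden layers and $N(0,1/m)$ in $W_L$. We compare against the centered network in the usual NTK scaling,
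$$F(x;\theta)=\sqrt m\,\big(f(x;\theta)-f(x;\theta_0)\big).$$
For an integer $k\ge1$, define
$$\Psi_k(R)=\min_{\|\theta-\theta_0\|_2\le R/\sqrt m}\ \sum_{t=1}^T\ \max_{Z\subseteq[n],\,|Z|\le k}\ \sum_{i\in Z}\big(F(x_{t,i};\theta)-h_{t,i}\big)^2 .$$
This counts the $k$ largest errors of each round. It never exceeds $\Psi(R):=\Psi_n(R)$, the error over all arms. The information gain is
$$\Gamma=\max\Big\{1,\ \max_{i_1,\dots,i_T}\log\det\Big(I+\lambda^{-1}\sum_t\phi_{t,i_t}\phi_{t,i_t}^\top\Big)\Big\}.$$

**Theorem 1.** There are absolute constants $C_0,C\ge1$ with the following property. Let $\alpha\in(0,1/2]$, $\delta\in(0,1)$, $R\ge1$, $\lambda\ge C_0L$ and $m\ge\mathrm{poly}(T,n,L,R,\log(1/\delta))$. Under Assumption 1, with probability at least $1-\delta$, Halve-and-Smooth satisfies
$$R_T\le(1+C\alpha)\sqrt{\Big(1-\frac1n\Big)T\,\Psi_k(R)}+\frac{C\log^4(nT/\delta)}{\alpha^4}\sqrt{T\big(\Gamma+\min\{n,\Gamma\}\lambda R^2\big)}$$
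for every integer $k\ge C\alpha^{-3}\Gamma\log n$. In particular, the bound holds with $\Psi(R)$ in place of $\Psi_k(R)$.

Taking $\alpha=\min\{1/2,1/\log T\}$ gives the bound in the abstract, with $k=\widetilde O(\Gamma)$.

The table specializes earlier results to the same features. It treats $\lambda$ and $R$ as constants, omits logarithms, and reads $\Gamma$ as the dimension for results stated in finite dimension. We write $\varepsilon$ for the uniform approximation error.

| Result | Statistical term | Approximation term |
|---|---|---|
| Foster and Rakhlin (2020) | $\sqrt{n\Gamma T}$ | $\varepsilon\sqrt n\,T$ |
| Foster et al. (2020), $n$ arms | $\sqrt{n\Gamma T}$ | $\sqrt{nT\Psi_1}$ |
| Foster et al. (2020), linear | $\Gamma\sqrt T$ | $\sqrt{\Gamma T\Psi_1}$ |
| Bogunovic and Krause (2021) | $\Gamma\sqrt T$ | $\varepsilon\sqrt\Gamma\,T$ |
| Takemura et al. (2021) | $\sqrt{\Gamma T}$ | $\varepsilon\sqrt\Gamma\,T$ |
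| **Theorem 1** | $\sqrt{\Gamma T}$ | $(1+o(1))\sqrt{\kappa T\Psi_k}$, with no hidden factor |

Since $\Psi_k\le\min\{n,k\}\Psi_1$ and $\Psi_1\le\varepsilon^2T$, Theorem 1 is at least as good as every other row, up to logarithms. The gain can be polynomial. If the network errs by $\varepsilon$ on one arm per round, the earlier bounds pay $\varepsilon T\sqrt{\min\{n,\Gamma\}}$ or more against that network, while ours pays at most $(1+o(1))\varepsilon T$.

Both terms of Theorem 1 are necessary.

**Theorem 2.** Fix $T,n,L\ge2$, $\lambda\ge C_0L$, $\delta\in(0,1)$ and $\Delta\in(0,1]$. For all sufficiently large $m$ and every algorithm, the following instances exist under Assumption 1. Probabilities are over the initialization.

(a) If $d\ge2$, there is an instance with $\mathbb E R_T\ge\kappa\Delta T$ on which, with probability at least $1-\delta$,
$$\sqrt{\kappa T\Psi(1)}\le\kappa\Delta T+1,\qquad \Gamma\le1+\log(1+Tn).$$

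(b) If $d,T\ge n$, there is an instance with $\mathbb E R_T\ge c\sqrt{nT}$ on which, with probability at least $1-\delta$,
$$\Psi(R_L)\le1,\qquad\Gamma\le n\log(1+Tn).$$
Here $R_L$ depends only on $L$.

By (a), the constant $\sqrt{1-1/n}$ cannot be lowered for any $n$, even by a learner that knows the error level and has unlimited computation. By (b), a bound of the form (1.1) in terms of $\Psi(R)$ is impossible: a term of order $\sqrt{\Gamma T}$ must appear, up to logarithms. Appendix A.2 discusses the size of $k$.

**Remark (Proof workflow).** Linearization reduces the problem to fixed features. The main step is Lemma 3 below. Smoothing then converts its Euclidean part into regret with the exact constant. Elimination costs only an $O(\alpha)$ fraction of the leading term, because only thresholds much larger than the temperature enter the analysis.

Call an epoch of $T'\le T$ rounds *admissible* if its features are fixed in advance, satisfy $\|\phi_{t,i}\|_2^2\le\lambda$, and obey
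$$\log\det\Big(I+\lambda^{-1}\sum_{t,i}\pi_{t,i}\phi_{t,i}\phi_{t,i}^\top\Big)\le\bar\Gamma\quad\text{whenever }\pi_{t,i}\ge0,\ \sum_i\pi_{t,i}\le1. \tag{5.1}$$
For a fixed $u$ with $\|u\|_2\le R$, put
$$\varepsilon_{t,i}=\langle\phi_{t,i},u\rangle-h_{t,i},\qquad \bar k=2\lceil(J+1)\bar\Gamma/\alpha^3\rceil,$$
$$\psi_t=\max_{|Z|\le\bar k}\sum_{i\in Z}\varepsilon_{t,i}^2,\qquad \Psi_u=\sum_{t\le T'}\psi_t.$$

**Lemma 3.** In an admissible epoch, the following holds with probability at least $1-\delta/4$. For every layer $s$, one can write $\hat h_t^s-h_t=\beta_t^s+\nu_t^s$ on $A_t^s$ so that
$$\sum_t\|\beta_t^s\|_2^2\le(1+\alpha)\Psi_u+\frac{CQ}{q_s},\qquad \sum_t\|\nu_t^s\|_\infty^2\le27\alpha^2\Psi_u+\frac{CQ}{q_s}.$$
The sums run over the rounds that reach layer $s$.

### 5.1 Connection to the Neural Tangent Kernel

Let $K$ be the Gram matrix of all $Tn$ features and $H$ its infinite-width limit, the NTK matrix. Let $\mathbf h=(h_{t,i})$ and
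$$\tilde d=\max\Big\{1,\ \frac{\log\det(I+H/\lambda)}{\log(1+Tn/\lambda)}\Big\}.$$

**Corollary 4.** Theorem 1 remains true with $\Gamma$ replaced by $1+\tilde d\log(1+Tn/\lambda)$. Suppose also that $H\succeq\lambda_0I$ with $\lambda_0>0$, that $R^2\ge2\mathbf h^\top H^{-1}\mathbf h$, and that $m\ge\mathrm{poly}(T,n,L,R,1/\lambda_0,\log(1/\delta))$. Then, with probability at least $1-\delta$,
$$R_T=\widetilde O\Big(\sqrt{T\big(\tilde d+\min\{n,\tilde d\}\lambda R^2\big)}\Big).$$

In this setting Ban et al. (2026) state $\widetilde O(\tilde d\sqrt T+R\sqrt{\tilde dT})$. The realizable rate $\sqrt{\tilde dT}$ is known for layered methods (Section 2). The corollary shows that the sharp approximation term does not cost that rate.

## 6 Conclusion

Approximation error costs a neural bandit $\sqrt{(1-1/n)T\Psi}$ in the worst case. This cost is attainable up to a factor $1+o(1)$ in polynomial time, together with the statistical rate $\widetilde O(\sqrt{\Gamma T})$. We have not optimized the logarithms or the width, and we report no experiments. Our proof does not cover contexts that react to the learner's actions.

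## References

- S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. COLT, 2012.
- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.
- Y. Ban, Y. Yan, A. Banerjee and J. He. Neural exploitation and exploration of contextual bandits. JMLR, 2026. arXiv:2305.03784.
- I. Bogunovic and A. Krause. Misspecified Gaussian process bandit optimization. NeurIPS, 2021.
- Y. Cao and Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.
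- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
- V. Dani, T. Hayes and S. Kakade. The price of bandit information for online optimization. NeurIPS, 2007.
- R. Deb, Y. Ban, S. Zuo, J. He and A. Banerjee. Contextual bandits with online neural regression. arXiv:2312.07145, 2023.
- S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
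- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- P. Kassraie and A. Krause. Neural contextual bandits without regret. AISTATS, 2022.
- T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- D. Maran and C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
- A. Martins and R. Astudillo. From softmax to sparsemax. ICML, 2016.
- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura and K. Kawarabayashi. A parameter-free algorithm for misspecified linear contextual bandits. AISTATS, 2021.
- M. Valko, N. Korda, R. Munos, I. Flaounas and N. Cristianini. Finite-time analysis of kernelised contextual bandits. UAI, 2013.
- V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.
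- W. Zhang, D. Zhou, L. Li and Q. Gu. Neural Thompson sampling. ICLR, 2021.
- D. Zhou, L. Li and Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.

## Appendix A. Further Discussion

### A.1 The Scaling in the EE-Net Bound

The quantity in (1.1) uses the unscaled network:
$$\Psi^{\rm EE}=\inf_{\|\theta-\theta_0\|_2\le Rm^{-1/4}}\sum_{t,i}(f(x_{t,i};\theta)-r_{t,i})^2.$$

**Proposition 5.** Let $R\ge1$ and $m\ge\mathrm{poly}(T,n,L,R,\log(1/\delta))$. Under Assumption 1, every policy satisfies, with probability at least $1-\delta$,
$$R_T\le\sqrt T\Big(\sqrt{\Psi^{\rm EE}}+1+\sqrt{\log(2/\delta)}\Big).$$

*Proof.* Given the hidden layers, $f(x;\theta_0)$ is a centered Gaussian with variance $\|\nabla_{W_L}f(x;\theta_0)\|_2^2/m$. Combine its tail bound with Lemma 6 below at $\omega=Rm^{-1/4}$. With probability at least $1-\delta/2$, throughout the ball and for all $t,i$,
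$$|f(x_{t,i};\theta)|\le C\Big(\sqrt{\log(Tn/\delta)/m}+\sqrt L\,\omega+\omega^{4/3}L^3\sqrt{\log m}\Big)\le(Tn)^{-1/2}.$$
Hence $(\sum_{t,i}r_{t,i}^2)^{1/2}\le\sqrt{\Psi^{\rm EE}}+1$. Let $i_t^*$ be an optimal arm. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$R_T\le\sum_th_t^*\le\sum_tr_{t,i_t^*}+\sqrt{T\log(2/\delta)}.$$
Cauchy–Schwarz finishes the proof. ∎

In particular, Halve-and-Smooth also satisfies (1.1).

### A.2 How Many Errors Must Be Counted

Our analysis applies to arbitrary features (Theorem 10). In that generality, $k$ cannot be smaller than $\Gamma$ by more than logarithmic factors. This follows from the construction of Du et al. (2020) and Lattimore et al. (2020).

Take $n=2T$ unit vectors in dimension $p=\lceil\sqrt T\rceil$ whose pairwise inner products are at most $C\sqrt{\log(n)/p}$ in absolute value. Normalized random sign vectors have this property with positive probability. Offer these arms in every round. One uniformly chosen arm always pays 1 and the others pay 0.

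Any learner misses the paying arm throughout with probability at least $1/2$, so $\mathbb ER_T\ge T/2$. Take $\lambda=R=1$ and let $u$ be that arm's feature vector. The $k$ largest squared errors of each round then total at most $CkT\log(n)/p$, and $\Gamma\le p\log(1+T)$. A bound of our form with $k=o(p/\log n)$ would therefore be $o(T)$, a contradiction.

## Appendix B. Proof of Theorem 1

### B.1 Bounds for Wide Networks

**Lemma 6** (Cao and Gu, 2019, Lemmas 4.1 and B.3, divided by $\sqrt m$). Let $\omega\le cL^{-6}(\log m)^{-3}$. With probability at least $1-CTnL^2\exp(-cm\omega^{2/3}L)$, for all $t,i,l$ and all $\|\theta-\theta_0\|_2\le\omega$,
$$\|\nabla_{W_l}f(x_{t,i};\theta_0)\|_F\le C,$$
$$|f(x_{t,i};\theta)-f(x_{t,i};\theta_0)-\langle\phi_{t,i},\theta-\theta_0\rangle|\le C\omega^{4/3}L^3\sqrt{\log m}.$$

Take $\omega=R/\sqrt m$. For the width in Theorem 1, with probability at least $1-\delta/2$, we get for all $t,i$ and $\|u\|_2\le R$
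$$\|\phi_{t,i}\|_2^2\le C_0L\le\lambda,\qquad |F(x_{t,i};\theta_0+u/\sqrt m)-\langle\phi_{t,i},u\rangle|\le\zeta, \tag{B.1}$$
where $\zeta=CR^{4/3}L^3m^{-1/6}\sqrt{\log m}\le(Tn)^{-1/2}$.

### B.2 Exploration Error Bound

Fix an admissible epoch. The algorithm uses a reward only through $y_t$, whose conditional law is $\mathrm{Bernoulli}(h_{t,I_t})$. We may therefore realize the process with independent random seeds: one for each pair $(t,s)$, which generates that layer's draw and its bit, and separate seeds for exploitation.

The following objects are functions of the seeds of layers $0,\dots,s-1$ alone:

- the rounds that reach layer $s$, and their sets $A_t^s$;
- the groups, probabilities and matrices of layer $s$.

This follows by induction on $s$. Steps 1 and 2 do not use the layer's own draws, and $b^{s,j}$ changes only through those draws.

Fix $s$, condition on the seeds of the earlier layers, and drop the index $s$. Put $\gamma=q_s/(J+1)$. In rounds that do not reach the layer, take all groups to be empty. Let $V_t^j,b_t^j$ be the values after round $t$, and define
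$$\rho_t^j=\max_{i\in G_{t,j}}\|\phi_{t,i}\|_{(V_t^j)^{-1}},$$
with $\rho_t^j=0$ for an empty group.

**Lemma 7.** For every $j$, $\ \sum_t(\rho_t^j)^2\le8\bar\Gamma/(\alpha\gamma)$.

*Proof.* Drop the superscript $j$. Since $V_t-V_{t-1}\preceq\lambda I$, we have $V_{t-1}\preceq V_t\preceq2V_{t-1}$.

Suppose $j\ge1$ and $G_{t,j}\neq\emptyset$. Then $|G_{t,j-1}|\ge2^{j-2}$. By the halving rule, every arm of $G_{t,j-1}$ has $V_{t-1}^{-1}$-norm at least that of every arm of $G_{t,j}$. Therefore
$$\rho_t^2\le2^{2-j}\sum_{i\in G_{t,j-1}}\|\phi_{t,i}\|_{V_{t-1}^{-1}}^2\le\frac8{\alpha\gamma}\sum_i\pi_{t,i}\|\phi_{t,i}\|_{V_t^{-1}}^2.$$
The outer inequality also holds for $j=0$, where the single arm has probability $\gamma$. Finally, $1-x\le-\log x$ gives
$$\sum_i\pi_{t,i}\|\phi_{t,i}\|_{V_t^{-1}}^2=\operatorname{tr}(I-V_t^{-1}V_{t-1})\le\log\det V_t-\log\det V_{t-1}.$$
Sum over $t$ and use (5.1). ∎

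**Proof of Lemma 3.** Define noiseless regressions that include the current round:
$$\Phi_t^j(v)=\lambda\|v\|_2^2+\sum_{\tau\le t}\sum_i\pi^j_{\tau,i}(\langle\phi_{\tau,i},v\rangle-h_{\tau,i})^2,$$
$$\bar u_t^j=\arg\min_v\Phi_t^j(v)=(V_t^j)^{-1}\sum_{\tau\le t}\sum_i\pi^j_{\tau,i}h_{\tau,i}\phi_{\tau,i}.$$
For $i\in G_{t,j}$ put $\bar h_{t,i}=\langle\phi_{t,i},\bar u_t^j\rangle$.

*Step 1: sampling error.* Fix $t$ and $i\in G_{t,j}$. Write $\phi=\phi_{t,i}$ and $V=V_t^j$, so that $\hat h_{t,i}=\phi^\top V^{-1}b^j_{t-1}$. We may assume $\phi\ne0$. For $\tau<t$, let
$$z_\tau=\phi^\top V^{-1}(b_\tau^j-b_{\tau-1}^j)\big/\|\phi\|_{V^{-1}}.$$
Under our conditioning these variables are independent. Every feature has $V^{-1}$-norm at most 1, so $|z_\tau|\le1$. Also
$$\sum_{\tau<t}\mathbb Ez_\tau^2\le\frac{\phi^\top V^{-1}(V-\lambda I)V^{-1}\phi}{\|\phi\|_{V^{-1}}^2}\le1.$$
The inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb E\exp(\pm\sum_\tau(z_\tau-\mathbb Ez_\tau))\le e$. Hence $|\sum_\tau(z_\tau-\mathbb Ez_\tau)|\le\ell+1$ except with probability $2e^{-\ell}$. Moreover,
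$$|\bar h_{t,i}-\mathbb E\hat h_{t,i}|=\Big|\sum_{i'}\pi^j_{t,i'}h_{t,i'}\,\phi^\top V^{-1}\phi_{t,i'}\Big|\le\|\phi\|_{V^{-1}}.$$
Since $S+1\le T$, there are at most $nT^2$ triples $(s,t,i)$. Remove the conditioning and take a union bound. With probability at least $1-\delta/4$, in every layer,
$$|\hat h_{t,i}-\bar h_{t,i}|\le(\ell+2)\rho_t^j\qquad\text{for all }t,\ j\text{ and }i\in G_{t,j}. \tag{B.2}$$
The remaining steps are deterministic.

*Step 2: the decomposition.* Call $j$ *small* if $2^j\le\bar k/2$ and *large* otherwise. Let $Z_t$ be the union of the groups with small index, so $|Z_t|\le\bar k/2$. Let $Y_t$ consist of the $\bar k/2$ arms of $A_t\setminus Z_t$ with the largest $|\varepsilon_{t,i}|$, or all of them if there are fewer. Then
$$\sum_{i\in Z_t\cup Y_t}\varepsilon_{t,i}^2\le\psi_t,\qquad \varepsilon_{t,i}^2\le2\psi_t/\bar k\quad\text{for }i\in A_t\setminus(Z_t\cup Y_t). \tag{B.3}$$
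Set $\beta_{t,i}=\bar h_{t,i}-h_{t,i}$ on $Z_t$, $\beta_{t,i}=\varepsilon_{t,i}$ on $Y_t$, and $\beta_{t,i}=0$ elsewhere. Put $\nu_t=\hat h_t-h_t-\beta_t$.

*Step 3: the Euclidean part.* For each $j$,
$$\min\Phi_t^j\ge\min\Phi_{t-1}^j+\sum_i\pi^j_{t,i}(\langle\phi_{t,i},\bar u_t^j\rangle-h_{t,i})^2.$$
Sum over $t$, use $\min\Phi_{T'}^j\le\Phi_{T'}^j(u)$, and divide by $\gamma2^{-j}$:
$$\sum_t\sum_{i\in G_{t,j}}(\bar h_{t,i}-h_{t,i})^2\le\frac{2^j\lambda R^2}\gamma+\sum_t\Big(\sum_{i\in G_{t,j}}\varepsilon_{t,i}^2+\alpha\sum_{i\in G_{t,j-1}}\varepsilon_{t,i}^2\Big).$$
The sum of $2^j$ over small $j$ is at most $\min\{\bar k,4n\}$. Summing over small $j$ and using (B.3),
$$\sum_t\|\beta_t\|_2^2\le(1+\alpha)\Psi_u+\min\{\bar k,4n\}\lambda R^2/\gamma.$$
Since $\bar k\le4(J+1)\bar\Gamma/\alpha^3$ and $J+1\le2\ell$,
$$\min\{\bar k,4n\}\lambda R^2/\gamma\le CQ/q_s. \tag{B.4}$$
This proves the first claim.

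*Step 4: the uniform part.* Let $j$ be large, which is possible only if $\bar k<4n$. The squared errors of any $2^j$ arms sum to at most $\max\{1,2^j/\bar k\}\psi_t$. Thus $\sum_i\pi^j_{t,i}\varepsilon_{t,i}^2\le2\gamma\psi_t/\bar k$. As $\Phi_t^j$ is quadratic and nonnegative,
$$\|\bar u_t^j-u\|_{V_t^j}^2=\Phi_t^j(u)-\min\Phi_t^j\le\lambda R^2+2\gamma\Psi_u/\bar k=:E.$$
For $i\in G_{t,j}$ we have $\bar h_{t,i}-h_{t,i}=\langle\phi_{t,i},\bar u_t^j-u\rangle+\varepsilon_{t,i}$. By (B.2) and (B.3),
$$|\nu_{t,i}|\le(\ell+2)\rho_t^j+\rho_t^j\sqrt E+\sqrt{2\psi_t/\bar k}.$$
For small $j$, only the first term is present. Square, bound the maximum over $j$ by the sum, and apply Lemma 7:
$$\sum_t\|\nu_t\|_\infty^2\le\frac{24(J+1)\bar\Gamma}{\alpha\gamma}\Big((\ell+2)^2+\mathbf 1\{\bar k<4n\}E\Big)+\frac{6\Psi_u}{\bar k}.$$
The term containing $(\ell+2)^2$ is at most $CQ/q_s$. Because $(J+1)\bar\Gamma\le\alpha^3\bar k/2$, the term containing $E$ is at most
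$$12\alpha^2\min\{\bar k,4n\}\lambda R^2/\gamma+24\alpha^2\Psi_u.$$
Finally $6/\bar k\le3\alpha^2$. Together with (B.4), this proves the second claim. ∎

### B.3 Main Proof

Let $e_{t,s}=\max_{i\in A_t^s}|\hat h^s_{t,i}-h_{t,i}|$, with $e_{t,s}=0$ if round $t$ does not reach layer $s$. Put $\Lambda_{t,s}=\sum_{s'<s}2^{s'}e_{t,s'}^2$.

**Lemma 8 (Elimination).** If round $t$ reaches layer $s$, then
$$h_t^*-\max_{i\in A_t^s}h_{t,i}\le\Lambda_{t,s},\qquad h_t^*-\min_{i\in A_t^s}h_{t,i}\le4\cdot2^{-s}+\Lambda_{t,s}.$$

*Proof.* Let $g_s=\max_{i\in A_t^s}h_{t,i}$. We use $2e_{t,s}\le2^{-s}+2^se_{t,s}^2$ twice.

If $g_{s+1}<g_s$, a best arm of $A_t^s$ was estimated more than $2^{-s}$ below the empirical leader, which survives. So $g_s-g_{s+1}\le2e_{t,s}-2^{-s}\le2^se_{t,s}^2$. Telescoping gives the first claim.

The second claim is trivial for $s=0$. For $s\ge1$ and $i\in A_t^s$,
$$h_{t,i}\ge g_{s-1}-2^{1-s}-2e_{t,s-1}\ge g_{s-1}-4\cdot2^{-s}-2^{s-1}e_{t,s-1}^2.$$
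Apply the first claim at layer $s-1$. ∎

**Lemma 9 (Smoothing).** Let $w$ maximize $\langle w,\hat h\rangle-\frac\mu2\|w\|_2^2$ over probability vectors on a set $A$ with $|A|\le n$. If $\hat h=h+\beta+\nu$ on $A$, then
$$\max_{i\in A}h_i-\langle w,h\rangle\le\frac{\|\beta\|_2^2}{2\mu}+\frac{\kappa\mu}2+2\|\nu\|_\infty.$$

*Proof.* Fix $i\in A$ and let $v=\mathbf e_i-w$, where $\mathbf e_i$ is the coordinate vector. Optimality of $w$ gives $\langle v,\hat h\rangle\le\mu\langle v,w\rangle$. Since $\|v\|_1\le2$,
$$\langle v,h\rangle\le\mu\langle v,w\rangle+\frac\mu2\|v\|_2^2+\frac{\|\beta\|_2^2}{2\mu}+2\|\nu\|_\infty.$$
The first two terms sum to $\frac\mu2(\|v+w\|_2^2-\|w\|_2^2)=\frac\mu2(1-\|w\|_2^2)\le\kappa\mu/2$. ∎

**Theorem 10 (One epoch, arbitrary features).** Fix an admissible epoch and $\|u\|_2\le R$. With probability at least $1-\delta$, Algorithm 1 has regret
$$R_{T'}\le(1+C\alpha)\sqrt{\kappa T'\Psi_u}+C\alpha^{-2}\ell\sqrt{TQ}.$$

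*Proof.* The regret is at most $T'$, so we may assume $\kappa\Psi_u<T'$ and $\alpha^2\sqrt{T/Q}\ge1$. The definition of $S$ then gives
$$2^{-S}T+\alpha^{-4}2^SQ\le3\alpha^{-2}\sqrt{TQ}. \tag{B.5}$$
Let $\mu_0=\sqrt{\Psi_u/(\kappa T')}\le2$, and let $\mu$ be the least element of $\mathcal M$ with $\mu\ge\mu_0$. It exists and satisfies $\mu\le(1+\alpha)\mu_0+\alpha2^{-S}$. Hence
$$\frac{\Psi_u}{2\mu}+\frac{\kappa\mu T'}2\le(1+\alpha)\sqrt{\kappa T'\Psi_u}+2^{-S}T. \tag{B.6}$$
Put $s^*=s(\mu)$. Both $\mu$ and $s^*$ are deterministic. From the definition of $s(\mu)$,
$$2^{-s^*}\le\frac{2\mu}\alpha,\qquad\sum_{s<s^*}2^s\le\frac\alpha\mu,\qquad\frac1{\mu q_{s^*}}\le\frac{2^{S+1}}{\alpha^3}. \tag{B.7}$$

*Elimination.* On the event of Lemma 3, $\sum_te_{t,s}^2\le C(\Psi_u+Q/q_s)$ for every $s$. Since $2^s/q_s=2^S/\alpha^2$,
$$\sum_t\Lambda_{t,s^*}\le C\alpha\Psi_u/\mu+CS\alpha^{-2}2^SQ. \tag{B.8}$$

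*Exploration rounds.* Let $X_t=2^{-\min\{s,s^*\}}$ if layer $s$ plays in round $t$, and $X_t=0$ if no layer plays. The active sets are nested. So Lemma 8, at layer $\min\{s,s^*\}$, bounds the regret of an exploration round by $4X_t+\Lambda_{t,s^*}$. By (B.7),
$$\mathbb E[X_t\mid\text{past}]\le\sum_sq_s(2^{-s}+2^{-s^*})\le(S+1)2^{-S}+4\alpha\mu.$$
As $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum_{\tau\le t}(X_\tau-2\mathbb E[X_\tau\mid\text{past}])\big)$ is a supermartingale. With probability at least $1-\delta/4$, therefore,
$$\sum_tX_t\le2(S+1)2^{-S}T+8\alpha\mu T'+\ell. \tag{B.9}$$

*Choice of temperature.* Let $\mathcal E$ be the set of rounds in which no layer plays, and let $N=|\mathcal M|\le C\alpha^{-2}\ell$. Condition on the seeds of all layers. This fixes $\mathcal E$ and all the proposals (4.2). For each $t\in\mathcal E$ and each temperature, draw in advance an independent arm from its proposal and a bit for that arm.

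For any table of rewards in $[0,1]$, Exp3.P has realized regret at most $C\sqrt{NT\log(NT/\delta)}$ with probability at least $1-\delta/4$ (Auer et al., 2002, Theorem 6.3). We apply this to the table of bits, padded with zeros to $T$ rounds.

Hoeffding's inequality compares the total of the bits of $\mu$ with $\sum_{\mathcal E}\langle w_t^\mu,h_t\rangle$. Azuma's inequality compares the total of the observed bits with $\sum_{\mathcal E}h_{t,I_t}$. Each comparison loses at most $C\sqrt{T\ell}$ except with probability $\delta/8$. So with probability at least $1-\delta/2$,
$$\sum_{t\in\mathcal E}\big(\langle w_t^\mu,h_t\rangle-h_{t,I_t}\big)\le C\alpha^{-3/2}\ell\sqrt T\le C\sqrt{TQ}. \tag{B.10}$$

*Exploitation rounds.* Apply Lemmas 8 and 9 at layer $s^*$, and use $2\|\nu\|_\infty\le\alpha\mu+\|\nu\|_\infty^2/(\alpha\mu)$. Lemma 3 and (B.7) then give
$$\sum_{t\in\mathcal E}\big(h_t^*-\langle w_t^\mu,h_t\rangle-\Lambda_{t,s^*}\big)\le\frac{(1+\alpha)\Psi_u}{2\mu}+\frac{\kappa\mu T'}2+\alpha\mu T'+\frac{27\alpha\Psi_u}\mu+\frac{C2^SQ}{\alpha^4}. \tag{B.11}$$

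*Total.* All these events hold together with probability at least $1-\delta$. Combining (B.8)–(B.11) and using $\kappa\ge1/2$,
$$R_{T'}\le(1+C\alpha)\Big(\frac{\Psi_u}{2\mu}+\frac{\kappa\mu T'}2\Big)+C(S+1)\big(2^{-S}T+\alpha^{-4}2^SQ\big)+C\sqrt{TQ}.$$
Now apply (B.5), (B.6) and $S+1\le C\ell$. ∎

**Proof of Theorem 1.** Condition on an initialization satisfying (B.1). The features, $\Gamma$ and the epochs are now deterministic.

We first check that each epoch is admissible. Let $t$ be its last round, and let $P=\sum_{\tau,i}\pi_{\tau,i}\phi_{\tau,i}\phi_{\tau,i}^\top$ be a sum over the epoch as in (5.1). By monotonicity and concavity of $\log\det$,
$$\log\det(I+P/\lambda)\le\log\det\big((M_t+P)/\lambda\big)\le\log\det(M_t/\lambda)+\operatorname{tr}(M_t^{-1}P).$$
The matrix determinant lemma and $x\le2\log(1+x)$ on $[0,1]$ give
$$\operatorname{tr}(M_t^{-1}P)\le\sum_{\tau\le t}\max_i\|\phi_{\tau,i}\|_{M_{\tau-1}^{-1}}^2\le2\log\det(M_t/\lambda).$$
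So (5.1) holds. Also $\bar\Gamma\le6\Gamma\le6T$. There are thus at most $\min\{T,1+\log_2(6T)\}$ epochs, and each has $\bar k\le C\alpha^{-3}\Gamma\log n$.

Since $\Psi_k(R)$ is nondecreasing in $k$, it suffices to treat the least permitted $k$. Let $\theta$ attain $\Psi_k(R)$ and put $u=\sqrt m(\theta-\theta_0)$. Let epoch $a$ have length $T_a$ and error $\Psi_u^{(a)}$. The map
$$v\mapsto\Big(\sum_t\max_{|Z|\le k}\sum_{i\in Z}v_{t,i}^2\Big)^{1/2}$$
is a norm dominated by the Euclidean norm. By (B.1) and the triangle inequality, $(\sum_a\Psi_u^{(a)})^{1/2}\le\sqrt{\Psi_k(R)}+1$.

Apply Theorem 10 to every epoch with confidence $\delta/(2T)$. By Cauchy–Schwarz,
$$\sum_a\sqrt{\kappa T_a\Psi_u^{(a)}}\le\sqrt{\kappa T\Psi_k(R)}+\sqrt T.$$
The remaining terms sum to at most
$$C\alpha^{-7/2}\log^4(nT/\delta)\sqrt{T\big(\Gamma+\min\{n,\Gamma\}\lambda R^2\big)}.$$
The total failure probability is at most $\delta$. ∎

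## Appendix C. Connections with the Neural Tangent Kernel

We use the following standard facts.

- Each entry of $H$ is a continuous function of the inner product of the two inputs. Its value is $H_==(L+1)/2$ for equal inputs and some $H_\perp>0$ for orthogonal inputs. The matrix is positive definite on pairwise non-parallel inputs (Jacot et al., 2018; Cao and Gu, 2019, Section 3.2).
- For any $\xi>0$, we have $\|K-H\|_F\le\xi$ with probability at least $1-\delta$ once $m\ge\mathrm{poly}(T,n,L,1/\xi,\log(1/\delta))$ (Arora et al., 2019, Theorem 3.1; Zhou et al., 2020, Lemma B.1).

From its definition, $\Gamma\le\max\{1,\log\det(I+K/\lambda)\}$. Below, $m$ is large enough that (B.1) and the required bound on $\|K-H\|_F$ hold together with probability at least $1-\delta/2$.

**Proof of Corollary 4.** Concavity gives
$$\log\det(I+K/\lambda)\le\log\det(I+H/\lambda)+\sqrt{Tn}\,\|K-H\|_F/\lambda.$$
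Taking $\xi\le(Tn)^{-1/2}$ proves the first claim. If also $\xi\le\lambda_0/2$, then $K\succeq H/2$. The minimum-norm solution of $\langle\phi_{t,i},u\rangle=h_{t,i}$ then has $\|u\|_2^2=\mathbf h^\top K^{-1}\mathbf h\le R^2$. By (B.1), $\Psi(R)\le1$, and Theorem 1 gives the second claim. ∎

**Proof of Theorem 2.** (a) Choose $Tn$ distinct unit vectors so close together that every entry of $H$ is within $\xi$ of $H_=$. Draw $i_1^*,\dots,i_T^*$ independently and uniformly from $[n]$, and set
$$r_{t,i}=h(x_{t,i})=\Delta\,\mathbf 1\{i=i_t^*\}.$$
The choice $I_t$ is independent of $i_t^*$, so the average regret is $\kappa\Delta T$. Some fixed sequence $(i_t^*)$ therefore has $\mathbb ER_T\ge\kappa\Delta T$.

For large $m$, every entry of $K$ is within $2\xi$ of $H_=$. Let $u=(\Delta/n)\phi_{1,1}/\|\phi_{1,1}\|_2^2$. For small $\xi$ we have $\|u\|_2\le1$. By (B.1), the corresponding network is within $C\xi+\zeta$ of the constant $\Delta/n$ on all contexts. Whatever the sequence $(i_t^*)$, that constant has total squared error
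$$T\big[(\Delta-\Delta/n)^2+(n-1)\Delta^2/n^2\big]=\kappa\Delta^2T.$$
Hence $\sqrt{\kappa T\Psi(1)}\le\kappa\Delta T+T\sqrt n\,(C\xi+\zeta)$. As $\xi\to0$, the quantity $\log\det(I+K/\lambda)$ tends to $\log(1+TnH_=/\lambda)\le\log(1+Tn)$. Choosing $\xi$ small and then $m$ large proves (a).

(b) Offer the same $n$ orthonormal contexts in every round. Use Bernoulli rewards with mean vector $g=\frac12\mathbf 1+\Delta'\mathbf e_{i^*}$. By the multi-armed bandit lower bound (Auer et al., 2002, Theorem 5.1 and its proof), some $i^*$ and $\Delta'\le1/2$ give $\mathbb ER_T\ge c\sqrt{nT}$.

The NTK matrix of these $n$ contexts is $H_0=(H_=-H_\perp)I+H_\perp\mathbf 1\mathbf 1^\top$, with $H_=>H_\perp>0$. For large $m$, their feature Gram matrix satisfies $K_0\succeq H_0/2$. Therefore
$$g^\top K_0^{-1}g\le2g^\top H_0^{-1}g\le\frac1{H_\perp}+\frac1{H_=-H_\perp}.$$
Let $R_L^2$ be the larger of this number and 1. Minimum-norm interpolation and (B.1) give $\Psi(R_L)\le1$. Finally, $K/\lambda$ has rank at most $n$ and trace at most $Tn$, so $\Gamma\le n\log(1+Tn)$. ∎
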